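# Corrected multilevel block τ preconditioners for symmetrized Toeplitz systems: GLT analysis and outlier-free clustering for piecewise regular symbols

Claude

*Autonomous unpublished manuscript*

**Abstract.** Flipping a real multilevel Toeplitz matrix makes it symmetric. Hon, Li, Sormani, Krause and Serra-Capizzano proved that centrosymmetric preconditioners matching the modulus of the generating function cluster the flipped spectrum at $\pm1$. That cluster is weak: a matrix of size $N$ may have $o(N)$ outliers. This work strengthens the result in two ways.

First, we determine the spectral distribution for every positive definite block GLT preconditioner with almost everywhere invertible symbol. This gives a necessary and sufficient condition for the cluster, without centrosymmetry.

Next, we remove the outliers under additional assumptions. The generating function is a fractional-order weight times a bounded, boundedly invertible factor; the $\tau$-scaled matrix has a bounded inverse; and the level sizes are polynomially comparable. If the factor is piecewise analytic, a corrected $\tau$ preconditioner, applied in $\mathcal O(N\log N)$ operations, places every eigenvalue within $\exp(-n_{\min}^\gamma)$ of $\pm1$ once the smallest level size $n_{\min}$ is large. Here $\gamma>0$ depends only on the number of levels and the block size. For a continuous factor, the distance still tends to zero.

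For Riemann–Liouville diffusion in two or more dimensions, on such grids, two MINRES iterations reduce the residual by $\exp(-n_{\min}^\gamma)$. The total cost, including setup, is $\mathcal O(N\log N)$ in exact arithmetic.

## 1 Introduction

The generating function $f$ of a Toeplitz matrix $T_{\mathbf n}(f)$ has long guided the design of preconditioners. With one level and a regular positive $f$, circulant and $\tau$ matrices leave only a bounded number of outliers. With several levels this is impossible in general, by the negative results for matrix algebras in [18, 19]. One then usually settles for a weak cluster, or for spectral bounds that do not depend on the size.

For real nonsymmetric matrices, Pestana and Wathen [17] proposed multiplying by the exchange matrix $Y_{\mathbf n}$ and applying the minimal residual method (MINRES). The distribution of $Y_{\mathbf n}T_{\mathbf n}(f)$ in the multilevel case was found in [3, 11]. Mazza and Pestana [11, Theorem 3.3] also treated scalar generalized locally Toeplitz (GLT) preconditioners. They assumed even level sizes, a symbol depending on the frequency alone, and a second GLT condition on a permutation of the preconditioner.

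More recently, Hon, Li, Sormani, Krause and Serra-Capizzano [5, Theorem 5] proved a weak cluster at $\pm1$ for $P_{\mathbf n}^{-1}Y_{\mathbf n}T_{\mathbf n}(f)$. They assume that $f\ne0$ a.e., that $P_{\mathbf n}$ is centrosymmetric and positive definite, and that $\{P_{\mathbf n}^{-1}T_{\mathbf n}(f)\}_{\mathbf n}$ has a unimodular GLT symbol. A weak cluster does not bound the number of MINRES iterations. Such bounds are available for sectorial symbols: Pestana [16] and Li and Hon [9] enclose the spectrum in two fixed intervals. For fractional diffusion, the resulting cost estimate at tolerance $\mathrm{tol}$ is $\mathcal O(N\log N\log(1/\mathrm{tol}))$. The tensor methods in [10, 14] also have costs that depend on the accuracy.

Our first contribution is a complete description of the GLT preconditioners with a.e. invertible symbol that yield the cluster (Theorem 1). It contains [5, Theorem 5], covers block symbols, and removes the centrosymmetry assumption discussed in [5, Remark 3]. We also show that, for a scalar sectorial symbol, a multilevel $\tau$ matrix can yield the cluster only if $|f|$ is even in each variable (Theorem 2). This condition generally fails for the two-level problem in [5, Section 4.1].

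Our main contribution is a preconditioner for which all eigenvalues converge to $\pm1$, in any number of levels, at the $\mathcal O(N\log N)$ application cost of a $\tau$ matrix (Theorem 3 and Corollary 2). This requires the stability Hypothesis 1, piecewise regularity of the symbol, and polynomially comparable level sizes. Fractional-order zeros and jumps along coordinate hyperplanes are allowed. For fractional diffusion in at least two dimensions, the factor $\log(1/\mathrm{tol})$ disappears from the cost for all $\mathrm{tol}\ge\exp(-n_{\min}^\gamma)$ and large $n_{\min}$ (Theorem 4). We know of no earlier multilevel preconditioner with these properties.

The construction builds on several known ideas. Treating the zeros and the remaining factor by separate matrices is the principle of band-times-circulant preconditioning; see [6]. Circulant-plus-low-rank approximations appear in [8, 15], and Kronecker approximations of two-level Toeplitz matrices in [14]. Correcting a fast solver through a smaller boundary problem is the capacitance matrix idea [2]. Our dyadic wave packets are a discrete variant of those used by Israel [7]. The new step is to show that the whole preconditioning error lies, up to a prescribed accuracy, in a tensor-structured space on which it can be corrected in $o(N)$ operations.

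Section 2 collects the tools. Section 3 treats the distribution and the limitation of the $\tau$ algebra. Section 4 constructs and analyzes the preconditioner, and Section 5 applies it to fractional diffusion.

## 2 Preliminaries on spectral tools

### 2.1 Notation

The number of levels $k$ and the block size $m$ are fixed. For $\mathbf n=(n_1,\dots,n_k)$ with $n_i\ge2$, put $N=n_1\cdots n_k$, $n_{\min}=\min n_i$ and $n_{\max}=\max n_i$. We often omit the subscript $\mathbf n$. Unless stated otherwise, the generic constant $c$ and the constants in $\mathcal O(\cdot)$ depend only on $k,m$.

We write $\mathbb T=\mathbb R/2\pi\mathbb Z$, represented by $(-\pi,\pi]$, and $\iota^2=-1$. Norms are Euclidean or spectral, HPD means Hermitian positive definite, $\operatorname{Re}X=(X+X^*)/2$, and $|X|=(X^*X)^{1/2}$. A scalar function $g$ is identified with $gI_m$. Reflections are denoted by
$$\check g(\theta)=g(-\theta),\qquad \check\kappa(x,\theta)=\kappa(\mathbf 1-x,-\theta).$$
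For a block vector $y=(y_{\mathbf j})_{\mathbf 1\le\mathbf j\le\mathbf n}$, set $\widehat y(\theta)=\sum_{\mathbf j}y_{\mathbf j}e^{\iota\langle\mathbf j,\theta\rangle}$. The exchange matrix acts by $(Yy)_{\mathbf j}=y_{\mathbf n+\mathbf 1-\mathbf j}$.

Costs refer to exact arithmetic. Evaluating a symbol, an elementary function, or a power of an $m\times m$ HPD matrix counts as one operation.

### 2.2 Distribution and clustering

Let $\kappa$ be a measurable $r\times r$ matrix-valued function on a set $\Delta$ of finite positive measure. We write $\{X_{\mathbf n}\}\sim_\lambda\kappa$ if, for every continuous compactly supported $F$,
$$\lim_{n_{\min}\to\infty}\frac1{mN}\sum_jF(\lambda_j(X_{\mathbf n}))=\frac1{r|\Delta|}\int_\Delta\sum_{j=1}^rF(\lambda_j(\kappa)).$$
The relation $\sim_\sigma$ is defined in the same way with singular values.

A sequence is *weakly clustered* at a set if only $o(N)$ eigenvalues lie outside each $\varepsilon$-neighbourhood of that set. It is *strongly clustered* if this number is bounded. A sequence is *zero-distributed* if it is the sum of a sequence of rank $o(N)$ and a sequence of norm $o(1)$.

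### 2.3 Multilevel block Toeplitz, circulant and τ matrices

For $g\in L^1(\mathbb T^k,\mathbb C^{m\times m})$, the Toeplitz matrix $T(g)$ is determined by
$$y^*T(g)x=(2\pi)^{-k}\int_{\mathbb T^k}\widehat y^{\,*}g\,\widehat x.$$
The Fourier coefficients of $g$ are Hermitian exactly when $\check g=g^*$ a.e., and then $YT(g)$ is Hermitian. If $\|g\|\le w$ pointwise, the Cauchy–Schwarz inequality gives
$$|y^*T(g)x|^2\le (y^*T(w)y)(x^*T(w)x).\tag{1}$$

The circulant $C(g)$ is defined by $\widehat{C(g)x}=g\widehat x$ at the points $2\pi\mathbf j/\mathbf n$. For scalar $g$, put
$$\tau(g)=\Big(Q\operatorname{diag}_{\mathbf j}g\big(\tfrac{\pi\mathbf j}{\mathbf n+\mathbf 1}\big)Q\Big)\otimes I_m,\qquad Q=\bigotimes_{i=1}^k\Big[\sqrt{\tfrac2{n_i+1}}\sin\tfrac{\pi jl}{n_i+1}\Big]_{j,l=1}^{n_i}.$$
All three matrices have norm at most $\sup\|g\|$ and can be applied in $\mathcal O(N\log N)$ operations. We have $YT(g)Y=T(\check g)$ and $YC(g)Y=C(\check g)$. Every $\tau$ matrix commutes with the flip $Y^{(i)}$ of any single level, and hence with $Y$.

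**Lemma 1.** *Let $g$ be bounded. Let $X$ be $T(g)$, $C(g)$ or, if $g$ is scalar and even in each variable, $\tau(g)$. For all $x,y\in\mathbb C^{mN}$,*
$$\|Xx-y\|\le2^{k/2}\sup_\theta\|g(\theta)\widehat x(\theta)-\widehat y(\theta)\|.$$

*Proof.* For $T(g)$ use Bessel's inequality, and for $C(g)$ use the discrete Parseval identity. For $\tau(g)$, each sine coefficient of $Xx-y$ is $\prod_i\sqrt{2/(n_i+1)}$ times an average, with unimodular weights, of $2^k$ values of $g\widehat x-\widehat y$. Summing the squares proves the bound. ∎

The zeros of our symbols are described by the weight
$$q(\theta)=\nu+\sum_{i=1}^kl_i(2-2\cos\theta_i)^{\alpha_i/2},\qquad S=\tau(q),\tag{2}$$
where $0<\alpha_i\le2$, $\nu,l_i\ge0$ and $\nu+\sum_il_i=1$. Equivalences of the following type are known; see [13]. We give a proof to fix the constants.

**Lemma 2.** *We have $N^{-2}I\le S\le4I$ and $\frac12S\le T(q)\le S$.*

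*Proof.* On the sine grid, $N^{-2}\le2-2\cos\theta_i\le4$, which gives the first claim. For the second it suffices to treat one level and $r=(2-2\cos\theta)^a$ with $0<a\le1$.

Hansen's inequality [4] states that $V^*X^aV\le(V^*XV)^a$ for a bounded positive operator $X$ and a contraction $V$. Applied to multiplication by $2-2\cos\theta$, it yields $T(r)\le T(2-2\cos\theta)^a=\tau(r)$.

The binomial series of $(1-\cos\theta)^a$ shows that the Fourier coefficients satisfy $r_j\le0$ for $j\ne0$ and $\sum_jr_j=0$. The matrix $\tau(r)$ acts by convolution with $(r_j)$ on odd $2(n+1)$-periodic extensions, as one checks on sine vectors. Hence the $i$th absolute row sum of $\tau(r)-T(r)$ is at most
$$\sum_{l\notin[1,n]}|r_{i-l}|=r_0-\sum_{l\in[1,n],\,l\ne i}|r_{i-l}|.$$
Thus the symmetric matrix $2T(r)-\tau(r)$ is diagonally dominant with nonnegative diagonal, and so it is positive semidefinite. ∎

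### 2.4 Multilevel block GLT sequences

A GLT sequence has a measurable symbol $\kappa(x,\theta)$ on $[0,1]^k\times\mathbb T^k$, written $\{X_{\mathbf n}\}\sim_{\rm GLT}\kappa$. We use the following facts from [1].

- **GLT 1.** If $\{X_{\mathbf n}\}\sim_{\rm GLT}\kappa$, then $\{X_{\mathbf n}\}\sim_\sigma\kappa$. For Hermitian matrices, also $\{X_{\mathbf n}\}\sim_\lambda\kappa$.
- **GLT 2.** The sequence $\{T(g)\}$ has symbol $g(\theta)$. For Riemann-integrable $a$, the matrices $D(a)=\operatorname{diag}a(\mathbf j/\mathbf n)$ have symbol $a(x)$. The sequences with symbol $0$ are exactly the zero-distributed ones.
- **GLT 3.** Symbols respect adjoints, linear combinations and products. They respect pseudoinverses when the symbol is invertible a.e.
- **GLT 4.** Symbols respect continuous functions of Hermitian sequences.
- **GLT 5.** Suppose $\{X_{\mathbf n,j}\}_{\mathbf n}\sim_{\rm GLT}\kappa_j$ and $\kappa_j\to\kappa$ in measure. Suppose that, for each $j$ and large $\mathbf n$, the difference $X_{\mathbf n}-X_{\mathbf n,j}$ is a matrix of rank at most $\epsilon_jN$ plus one of norm at most $\epsilon_j$, where $\epsilon_j\to0$. Then $\{X_{\mathbf n}\}\sim_{\rm GLT}\kappa$. Every GLT sequence is such a limit of finite sums of products $D(a)T(g)$, with $a$ scalar and continuous and $g$ a trigonometric polynomial.

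In particular, $\{S\}\sim_{\rm GLT}q$ for fixed $q$, because $S=\nu I+\sum_il_iT(2-2\cos\theta_i)^{\alpha_i/2}$.

## 3 Spectral properties of symmetrized multilevel block Toeplitz matrices

We first record how the flip acts on a symbol.

**Lemma 3.** *If $\{X_{\mathbf n}\}\sim_{\rm GLT}\kappa$, then $\{YX_{\mathbf n}Y\}\sim_{\rm GLT}\check\kappa$.*

*Proof.* For continuous $a$, the matrix $YD(a)Y-D(a(\mathbf 1-\cdot))$ tends to zero in norm. Also $YT(g)Y=T(\check g)$. This proves the claim for finite sums of products $D(a)T(g)$. Conjugation by $Y$ preserves ranks and norms, so GLT 5 gives the general case. ∎

**Theorem 1.** *Let $f\in L^1(\mathbb T^k,\mathbb C^{m\times m})$ have Hermitian Fourier coefficients. Let $P_{\mathbf n}$ be HPD, with $\{P_{\mathbf n}\}\sim_{\rm GLT}p$ and $p$ invertible a.e. Then*
$$\{P_{\mathbf n}^{-1}YT(f)\}\sim_\lambda\begin{bmatrix}|b|&0\\0&-|b|\end{bmatrix},\qquad b=\check p^{-1/2}fp^{-1/2}.$$
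*This sequence is weakly clustered at $\pm1$ if and only if*
$$f(\theta)^*\,p(\mathbf 1-x,-\theta)^{-1}f(\theta)=p(x,\theta)\quad\text{a.e.}\tag{3}$$

*Proof.* The preconditioned matrix is similar to the Hermitian matrix
$$H=P^{-1/2}YT(f)P^{-1/2}=YB,\qquad B=(YP^{-1/2}Y)T(f)P^{-1/2}.$$
Lemma 3 and GLT 2–4 give $\{B\}\sim_{\rm GLT}b$. Since $H^2=B^*B$, GLT 1 proves the distribution formula for even test functions.

Let $F$ be odd. We must show that $\operatorname{tr}F(H)=o(N)$. By uniform approximation we may assume that $F$ vanishes near zero, so $F(t)=t\Phi(t^2)$ with $\Phi$ continuous. Then $F(H)=YX$, where the matrices $X=B\Phi(B^*B)$ form a GLT sequence and $\|X\|\le\|F\|_\infty$.

Take $D=D(a)$, with $a(x)=1$ for $x_1>1/2$ and $a(x)=-1$ otherwise. Then $D^2=I$ and $\operatorname{rank}(DYD+Y)\le mN/n_1$. The sequence $DXD-X$ is bounded and has symbol zero, so its trace norm is $o(N)$. Therefore
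$$\operatorname{tr}(YX)=\operatorname{tr}(DYD\,DXD)=-\operatorname{tr}(YX)+o(N),$$
as required.

Finally, the limit distribution is concentrated on $\pm1$ exactly when $b^*b=I$ a.e. This is (3). ∎

**Corollary 1.** *Let $m=1$, and let $f\in L^1$ have real Fourier coefficients and be nonzero a.e. If $P_{\mathbf n}$ is HPD and $\{P_{\mathbf n}^{-1}T(f)\}$ has a unimodular GLT symbol $u$, then $\{P_{\mathbf n}^{-1}YT(f)\}\sim_\lambda\operatorname{diag}(1,-1)$.*

*Proof.* With $T=T(f)$, write $P^{-1}=(P^{-1}T)T^\dagger+P^{-1}(I-TT^\dagger)$. The projectors $I-TT^\dagger$ have symbol zero, hence rank $o(N)$. Thus $\{P\}$ has symbol $f/u$. This symbol is nonnegative, so it equals the even function $|f|$. Now apply Theorem 1. ∎

**Remark 1.** Corollary 1 is [5, Theorem 5] without centrosymmetry. Condition (3) allows further symbols. For $m=1$ and $f\neq0$ a.e., its solutions are $p=|f|e^{\phi}$ with $\phi$ real and $\check\phi=-\phi$. For a block symbol that is invertible a.e., $p=(f^*f)^{1/2}$ is always a solution.

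The next result explains why we have to leave the $\tau$ algebra. It makes no GLT assumption on the preconditioner.

**Theorem 2.** *Let $m=1$ and $K\ge2$. Let $f$ be a fixed function with real Fourier coefficients such that $\operatorname{Re}f\ge2q/K$ and $|f|\le Kq$, with $q$ as in (2). If positive definite multilevel $\tau$ matrices $P_{\mathbf n}$ make $\{P_{\mathbf n}^{-1}YT(f)\}$ weakly clustered at $\pm1$, then $|f|$ is even in each variable a.e.*

*Proof.* Put $A=S^{-1/2}T(f)S^{-1/2}$ and $X=S^{1/2}P^{-1/2}$, which is a positive definite $\tau$ matrix. Lemma 2 and (1) give $\operatorname{Re}A\ge I/K$ and $\|A\|\le K$. Since $P$ commutes with $Y$, the singular values of $B=XAX$ are weakly clustered at $1$.

Let $\mathcal V_+$ be spanned by the eigenvectors of $X$ with eigenvalues above $2K$. For $y\in\mathcal V_+$ we have $\operatorname{Re}y^*By\ge4K\|y\|^2$, so $\dim\mathcal V_+=o(N)$. Let $\mathcal V_-$ correspond to the eigenvalues below $1/(4K^2)$. If $y\in\mathcal V_-$ and $AXy\perp\mathcal V_+$, then $\|By\|\le\|y\|/2$. Hence $\dim\mathcal V_-=o(N)$ as well.

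Replace these exceptional eigenvalues by $1$. The resulting $\tau$ matrix $X_0$ has spectrum in $[1/(4K^2),2K]$. Moreover, $X_0AX_0$ differs from the unitary polar factor $V$ of $B$ by a zero-distributed sequence.

Fix $i$, and let a prime denote conjugation by $Y^{(i)}$. For functions, let it denote reflection of $\theta_i$. Then $X_0A'X_0-V'$ is zero-distributed too. The matrices $A,A',X_0$ and their inverses are uniformly bounded. Thus, for each fixed $j$,
$$(A^{-1}A')^j-X_0(V^*V')^jX_0^{-1}$$
is zero-distributed. The first term has GLT symbol $(f'/f)^j$, and the second has norm at most $8K^3$. By GLT 1, $|f'/f|^j\le8K^3$ a.e. Letting $j\to\infty$ gives $|f'|\le|f|$, and reflection gives equality. ∎

## 4 Spectral analysis and preconditioning proposal for clustering without outliers

In this section $f=qu$, with $q$ as in (2), and
$$A=S^{-1/2}T(f)S^{-1/2}.$$
All data may depend on $\mathbf n$.

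**Hypothesis 1.** The function $u:\mathbb T^k\to\mathbb C^{m\times m}$ is measurable and $\check u=u^*$. For some $K\ge2$,
$$\sup\|u\|\le K,\qquad\sup\|u^{-1}\|\le K,\qquad\|A^{-1}\|\le K.$$

By (1) and Lemma 2, also $\|A\|\le K$. The two bounds on inverses hold whenever $u$ is sectorial in the sense that
$$\operatorname{Re}u\ge(2/K)I_m,\tag{4}$$
because Lemma 2 then gives $\operatorname{Re}A\ge I/K$. From now on, $a\lesssim b$ means $a\le K^cb$.

### 4.1 Piecewise trigonometric approximation

Let $\Gamma=-\Gamma\subset\mathbb T$ be a finite set containing $0$ and $\pi$. Its *pieces* are its points and the open arcs of $\mathbb T\setminus\Gamma$. A *cell* is a product of $k$ pieces.

**Definition 1.** A function belongs to $\mathcal P_d$ if there is such a set $\Gamma$, with $\#\Gamma\le d$, for which the following holds. On each cell the function agrees with a trigonometric polynomial of degree at most $d$ in each variable, whose norm on the whole of $\mathbb T^k$ is at most $2^d$.

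Under multiplication, the breakpoint sets are united, while the degrees and the logarithms of the norm bounds add.

**Definition 2.** Let $0<\delta\le1/2$ and $\eta=\delta N^{-3}$. The function $u$ is *$(d,\delta)$-approximable* if there are $v\in\mathcal P_d$ and a union $G=-G$ of its pieces such that
$$|\mathbb T\setminus G|\le\eta,\qquad \|u-v\|\le\delta\ \text{ at every point of }G^k.$$

**Lemma 4.** *Let $\Phi$ be holomorphic near the polydisc $|\zeta_i|\le R_i$, where $R_i\le2$, and let $\|\Phi\|\le L$ on it. Interpolate $\Phi$ on a tensor grid with $p+1$ nodes in each disc $|\zeta_i|\le R_i/5$. The error on this smaller polydisc is at most $cL2^{-p}$. For $|\zeta_i|\le4$, the interpolant has norm at most $cL\prod_i(9/R_i)^p$.*

*Proof.* Consider one variable. By Cauchy's formula, a divided difference of order $j$ at points of the smaller disc has norm at most $\frac54L(5/(4R))^j$. Two points of that disc differ by at most $2R/5$. The Newton remainder is therefore at most $\frac54L2^{-p-1}$, and the interpolant is bounded there by $2L$. For $|\zeta|\le4$, the Newton form is bounded by
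$$\tfrac54L\sum_{j\le p}(25/(4R))^j\le\tfrac54L(9/R)^p.$$
Apply these estimates one variable at a time. ∎

Put $\Omega_\eta=\{\theta:|\theta_i|>\eta\text{ for all }i\}$.

**Lemma 5.** *For $0<\eta\le1/2$ and $\beta\in\{1,-\frac12\}$, there is a real scalar function $q_\beta\in\mathcal P_D$, with $D=\mathcal O(\log^2(1/\eta))$, that is even in each variable, vanishes outside $\Omega_\eta$, and satisfies $|q_\beta-q^\beta|\le\eta q^\beta$ on $\Omega_\eta$.*

*Proof.* Write $t(\theta)=2-2\cos\theta$. Take as breakpoints $0$, $\pi$ and the points where $t=(11/10)^jt(\eta)$, $j\ge0$. There are $\mathcal O(\log(1/\eta))$ of them.

On a cell in $\Omega_\eta$, let $t_i^0$ be the infimum of $t(\theta_i)$, and regard $q$ as a function of $t_1,\dots,t_k$. On the complex polydisc $|t_i-t_i^0|\le t_i^0/2$ we have $|\arg t_i|\le\pi/6$. Consequently
$$\tfrac13q(t^0)\le\operatorname{Re}q\le|q|\le\tfrac32q(t^0).$$
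Apply Lemma 4 to $q^\beta$, with $\zeta_i=t_i-t_i^0$, $R_i=t_i^0/2$, $L=2q(t^0)^\beta$ and real nodes. The cell lies in the smaller polydisc, so $p=\mathcal O(\log(1/\eta))$ gives the required error. The interpolant is a real polynomial in the $\cos\theta_i$. Since $t_i^0$ and $q(t^0)$ are at least $\eta^2/2$, the last bound in Lemma 4 gives the stated value of $D$. ∎

We also need approximations of inverse powers. For $\beta\in\{\frac14,\frac12\}$, let
$$\varphi_\beta(t)=K^{-5\beta}\sum_{j=0}^p\binom{j+\beta-1}{j}(1-K^{-5}t)^j.$$
The binomial coefficients lie in $[0,1]$. Hence a degree $p=\mathcal O(K^{10}\log(K/\eta))$ ensures $|\varphi_\beta(t)-t^{-\beta}|\le\eta$ on $[K^{-5},K^5]$. We fix such a degree. If $X,X'$ are Hermitian with spectra in this interval, then
$$\|\varphi_\beta(X')-X^{-\beta}\|\le\eta+K^{10}\|X'-X\|.\tag{5}$$
This follows from the resolvent identity in the formula $X^{-\beta}=\frac{\sin\pi\beta}{\pi}\int_0^\infty t^{-\beta}(X+tI)^{-1}dt$.

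### 4.2 A splitting of the identity

Toeplitz, circulant and $\tau$ matrices act almost identically on wave packets that stay away from the boundary in space and from $\Gamma$ in frequency. The next lemma shows that the remaining part of the space has small dimension and can be reached by fast transforms.

**Lemma 6.** *Let $n\ge2$ and $s\ge1$ be integers, and let $\Gamma$ be as above. There is a real $n\times n$ matrix $\Pi=UZ$, with $U\in\mathbb C^{n\times r}$, $Z\in\mathbb C^{r\times n}$ and $r=\mathcal O(s\,\#\Gamma\log n)$, such that:*

1. *$U$, $Z$ and their adjoints can be applied in $\mathcal O(n\log n)$ operations, uniformly in $s$ and $\Gamma$.*
2. *$I-\Pi$ is a sum of at most $3n$ matrices $\psi z^*$ with $\|\psi\|\le\|z\|=1$.*
3. *Each such $\psi$ is supported in $[s,n+1-s]$. It satisfies $|\widehat\psi|\le n2^{-s}$ outside one arc of $\mathbb T\setminus\Gamma$, and that arc has length greater than $1/n$.*

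*Proof.* If $n<4s$, take $U=Z=I$. Otherwise let $J$ be the largest integer with $4s2^J\le n$.

Let $\beta_t$ be the $s$-fold convolution of the uniform probability distribution on $\{0,\dots,2^t-1\}$. Then
$$|\widehat\beta_t(\theta)|\le\big(\pi/(2^t|\theta|)\big)^s.$$
The increasing sequence $\chi_t(j)=\sum_{l\le j-s2^t}\beta_t(l)$ equals $0$ for $j<s2^t$ and $1$ for $j\ge s2^{t+1}$. Define the following windows $w$, each supported in the stated integer interval:

- $\chi_t-\chi_{t+1}$ on $[s2^t,s2^{t+2})$, for $0\le t<J$;
- the reflections of these windows under $j\mapsto n+1-j$;
- $\chi_J(j)+\chi_J(n+1-j)-1$ on $[s2^J,n+1-s2^J]$, to which we assign $t=J$.

The windows satisfy $|w|\le1$ and sum to the indicator of $[s,n+1-s]$. Their interval lengths $\ell$ satisfy $\ell\le8s2^t$ and $\sum\ell\le3n$.

The first difference of a window is the difference of two translated or reflected copies of $\beta_t$ or $\beta_{t+1}$. For $16\pi s/\ell\le|\theta|\le\pi$ we have $2^t|\theta|\ge2\pi$, and so
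$$|\widehat w(\theta)|\le\frac{2\cdot2^{-s}}{|1-e^{\iota\theta}|}\le n2^{-s}.\tag{6}$$

On the interval of $w$, take the orthonormal Fourier basis $z_\xi(j)=\ell^{-1/2}e^{-\iota j\xi}$, with $\xi\in(2\pi/\ell)\mathbb Z$ modulo $2\pi$. Put $\psi_\xi=wz_\xi$. Then
$$\operatorname{diag}(w)=\sum_\xi\psi_\xi z_\xi^*,\qquad\widehat\psi_\xi(\theta)=\ell^{-1/2}\widehat w(\theta-\xi).$$
Call $\xi$ *near* if $\operatorname{dist}(\xi,\Gamma)\le16\pi s/\ell$. Each window has at most $(16s+1)\#\Gamma$ near frequencies.

Let $\Pi$ be the sum of all near terms and of the coordinate projector onto the indices outside $[s,n+1-s]$. It is real because $\Gamma=-\Gamma$, and the count above gives the bound on $r$. The map $Z$ selects the outer coordinates and the near Fourier coefficients on each interval. The map $U$ inserts zeros, inverts the transforms, multiplies by the windows and adds. Since $\sum\ell\le3n$, item 1 follows.

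The remaining terms sum to $I-\Pi$, which gives item 2. For item 3, apply (6) and take the arc containing $\xi$. Its length exceeds $32\pi s/\ell$. ∎

### 4.3 The preconditioner

Assume Hypothesis 1, and let $u$ be $(d,\delta)$-approximable. Put
$$\eta=\delta N^{-3},\qquad\Lambda=d+K+\log(N/\delta).$$
Throughout this subsection, $\delta\le K^{-c}$ with $c$ sufficiently large.

Add $\pm\eta$ to the breakpoints and remove $[-\eta,\eta]$ from $G$. Then $|\mathbb T\setminus G|\le3\eta$ and $G^k\subset\Omega_\eta$. Replace $v$ by $(v+\check v^*)/2$ on $G^k$ and by $I_m$ elsewhere. Let $u_0$ equal $u$ on $G^k$ and $I_m$ elsewhere. Now $\check v=v^*$ and $\|u_0-v\|\le\delta$ everywhere.

The uncorrected part of the preconditioner is given by
$$h=(u_0^*u_0)^{-1/4},\qquad W=S^{-1/2}C(h).$$
It leads to the Hermitian matrix
$$H=W^*YT(f)W=YB,\qquad B=C(\check h)AC(h).$$
Hypothesis 1 implies
$$K^{-4}I\le H^2=B^*B\le K^4I.\tag{7}$$
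The ideal inverse preconditioner would be $W|H|^{-1}W^*$. We approximate its middle factor. Set
$$\tilde h=\varphi_{1/4}(v^*v),\qquad \tilde B=C(\check{\tilde h})\,\tau(q_{-1/2})\,T(q_1v)\,\tau(q_{-1/2})\,C(\tilde h),\qquad E=\tilde B^*\tilde B-I.$$
The five symbols in $\tilde B$ and their adjoints belong to $\mathcal P_D$, for an integer $D\le\Lambda^c$ and a common breakpoint set $\Gamma$.

Apply Lemma 6 in each level, with this $\Gamma$ and
$$s=10D+\lceil\log_2(N/\eta)\rceil.$$
This gives matrices $\Pi_i=U_iZ_i$ with inner dimensions $r_i\le\Lambda^c$. Put
$$\Pi=I-(I-\Pi_1)\otimes\cdots\otimes(I-\Pi_k)\otimes I_m.$$
The proposed preconditioner is defined by
$$\boxed{P_{\mathbf n}^{-1}=WMW^*,\qquad M=\varphi_{1/2}(I+\Pi^*E\Pi).}\tag{8}$$

Its analysis rests on three lemmas.

**Lemma 7.** *We have $\|I+E-H^2\|\lesssim\delta$.*

*Proof.* On $G^k$ we have $\|f-q_1v\|\le3K\delta q$. Elsewhere this norm is at most $8K$. Thus
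$$\|f-q_1v\|\le w:=3K\delta q+8K\sum_i\mathbf 1_{\{\theta_i\notin G\}}.$$
The unilevel matrix $T_{n_i}(\mathbf 1_{\mathbb T\setminus G})$ is positive semidefinite with trace at most $N\eta=\delta N^{-2}$. Lemma 2 therefore gives $T(w)\le(3+8k)K\delta S$. By (1),
$$\|S^{-1/2}T(q_1v)S^{-1/2}-A\|\lesssim\delta.$$
The sine grid lies in $\Omega_\eta$, so $\|\tau(q_{-1/2})S^{1/2}-I\|\le\eta$. Finally, (5) gives $\sup\|\tilde h-h\|\lesssim\delta$. These estimates imply $\|\tilde B-B\|\lesssim\delta$, and (7) completes the proof. ∎

**Lemma 8.** *We have $\|E-\Pi^*E\Pi\|\lesssim\delta$.*

*Proof.* By Lemma 6, $I-\Pi$ is a sum of at most $3^kmN$ matrices $\psi z^*$ with $\|\psi\|\le\|z\|=1$. Each $\psi$ is supported in $\prod_i[s,n_i+1-s]$, and
$$\|\widehat\psi\|\le N2^{-s}\quad\text{outside one cell }\mathcal C.\tag{9}$$
The sides of $\mathcal C$ are longer than $\eta$. Since $0,\pm\eta\in\Gamma$, this forces $\mathcal C\subset\Omega_\eta$.

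Write $\tilde B^*\tilde B=X_{10}\cdots X_1$, where $X_t$ is a Toeplitz, circulant or $\tau$ matrix with symbol $g_t\in\mathcal P_D$. Let $g_t^{\mathcal C}$ be the trigonometric polynomial representing $g_t$ on $\mathcal C$. Define
$$y_0=\psi,\qquad\widehat y_t=g_t^{\mathcal C}\,\widehat y_{t-1}.$$
Each step enlarges the support by at most $D$ in each direction. Since $s>10D$, every $y_t$ is still supported in the index box.

The function $g_t\widehat y_{t-1}-\widehat y_t$ vanishes on $\mathcal C$. By (9), its norm elsewhere is at most $2N2^{tD-s}$. Lemma 1 and $\|X_t\|\le2^D$ now give
$$\|\tilde B^*\tilde B\psi-y_{10}\|\le\sum_{t=1}^{10}2^{(10-t)D}\|X_ty_{t-1}-y_t\|\le cN2^{10D-s}\le c\eta.\tag{10}$$

On $\mathcal C$ we have $\widehat y_{10}=b^*b\,\widehat\psi$, where, because $\check v=v^*$,
$$b=q_{-1/2}^2\,q_1\,\varphi_{1/4}(vv^*)\,v\,\varphi_{1/4}(v^*v).$$
The singular value decomposition shows that $(vv^*)^{-1/4}v(v^*v)^{-1/4}$ is unitary. By Lemma 5 and the accuracy of $\varphi_{1/4}$, it follows that $\|b^*b-I\|\lesssim\eta$ on $\mathcal C$. Outside $\mathcal C$, (9) gives $\|\widehat y_{10}-\widehat\psi\|\le2\eta$. Parseval's identity and (10) yield $\|E\psi\|\lesssim\eta$.

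Summing over the packets, we obtain $\|E(I-\Pi)\|\lesssim N\eta$ and $\|\Pi\|\le cN$. Since $E$ is Hermitian and
$$E-\Pi^*E\Pi=E(I-\Pi)+(I-\Pi)^*E\Pi,$$
the required norm is $\lesssim N^2\eta\le\delta$. ∎

**Lemma 9.** *Given $v$ and $G$, the preconditioner (8) can be set up in $\mathcal O(N+\Lambda^cn_{\max})$ operations. It can then be applied in $\mathcal O(N\log N+\Lambda^cN/n_{\min})$ operations.*

*Proof.* The matrices $W,W^*$ need $\mathcal O(N)$ samples and are applied by fast transforms. It remains to treat $M$.

Telescoping gives $\Pi=\sum_i\mathcal U_i\mathcal Z_i$, where
$$\mathcal U_i=I\otimes\cdots\otimes U_i\otimes\cdots\otimes I,\qquad \mathcal Z_i=(I-\Pi_1)\otimes\cdots\otimes(I-\Pi_{i-1})\otimes Z_i\otimes I\otimes\cdots\otimes I.$$
Collect the $\mathcal U_i$ in a block row $\mathcal U$ and the $\mathcal Z_i$ in a block column $\mathcal Z$. Put $F=\mathcal U^*E\mathcal U$, and write $\varphi_{1/2}(1+t)=\varphi_{1/2}(1)+t\phi(t)$. Since $\Pi^*E\Pi=\mathcal Z^*F\mathcal Z$,
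$$M=\varphi_{1/2}(1)I+\mathcal Z^*\,\phi(F\mathcal Z\mathcal Z^*)\,F\,\mathcal Z.\tag{11}$$
The outer products with $\mathcal Z$ and $\mathcal Z^*$ are performed once each and cost $\mathcal O(N\log N)$. Horner's rule requires at most $\Lambda^c$ products with $F$ and $\mathcal Z\mathcal Z^*$. We show that each costs $\mathcal O(\Lambda^cN/n_{\min})$.

A function in $\mathcal P_D$ is a sum of at most $(2D(2D+1))^k$ terms
$$\Xi\prod_{i=1}^k\mathbf 1_{I_i}(\theta_i)e^{\iota j_i\theta_i},\qquad\Xi\in\mathbb C^{m\times m},$$
where the $I_i$ are pieces. The Toeplitz, circulant and $\tau$ matrices of such a term are Kronecker products of $\Xi$ and explicitly known unilevel matrices. Hence $E$ is a sum of at most $\Lambda^c$ Kronecker products. In each of them, the factor in level $l$ is a product of at most ten fast matrices, and so it is applied in $\mathcal O(n_l\log n_l)$ operations.

By Lemma 6, each block $(i,j)$ of $F$ or $\mathcal Z\mathcal Z^*$ is also a sum of at most $\Lambda^c$ Kronecker products with fast factors. In each term, the factor in level $i$ has only $r_i$ rows, and the factor in level $j$ has only $r_j$ columns. There are two cases.

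- If $i\ne j$, apply the factor in level $i$ first. It acts on $mr_jN/(n_in_j)$ fibres and costs $\mathcal O(r_jN\log N/n_j)$. Each remaining factor then costs $\mathcal O(r_iN\log N/n_i)$.
- If $i=j$, precompute the $r_i\times r_i$ factor in $\mathcal O(r_in_i\log n_i)$ operations. The term is then applied in $\mathcal O((r_i^2+r_i\log N)N/n_i)$ operations.

Since $r_i\le\Lambda^c$ and $\log N\le\Lambda$, the application bound follows. The coefficients of all the polynomials require $\Lambda^c$ operations. The windows, the unilevel factors and the precomputed small matrices require $\mathcal O(\Lambda^cn_{\max})$ operations. ∎

We can now state the main result.

**Theorem 3.** *There is a constant $c_0=c_0(k,m)$ with the following property. Assume Hypothesis 1, let $u$ be $(d,\delta)$-approximable, and suppose that $\varepsilon:=K^{c_0}\delta\le1/2$. Then (8) defines an HPD matrix $P_{\mathbf n}$, which is real if $m=1$, and every eigenvalue of $P_{\mathbf n}^{-1}YT(f)$ lies in*
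$$[-1-\varepsilon,-1+\varepsilon]\cup[1-\varepsilon,1+\varepsilon].$$
*With $\Lambda=d+K+\log(N/\delta)$, a product with $P_{\mathbf n}^{-1}$ costs $\mathcal O(N\log N+\Lambda^{c_0}N/n_{\min})$ operations. Given $v$ and $G$, the setup costs $\mathcal O(N+\Lambda^{c_0}n_{\max})$ operations.*

*Proof.* Lemmas 7 and 8 give $\|I+\Pi^*E\Pi-H^2\|\lesssim\delta$. If $c_0$ is large enough, (7) places the spectrum of the Hermitian matrix $I+\Pi^*E\Pi$ in $[K^{-5},K^5]$. By (5), $\|M-|H|^{-1}\|\lesssim\delta$. Enlarging $c_0$ if necessary, we obtain
$$\|R-I\|\le\varepsilon,\qquad R=|H|^{1/2}M|H|^{1/2}.\tag{12}$$
In particular, $M$ and $P_{\mathbf n}$ are HPD.

The preconditioned matrix is similar to $MH$, and hence to $R\operatorname{sign}(H)$. Its eigenvalues are real, because $M$ is HPD and $H$ is Hermitian. Since $\operatorname{sign}(H)$ is unitary, the singular values of $R\operatorname{sign}(H)$ lie in $[1-\varepsilon,1+\varepsilon]$. The moduli of its eigenvalues lie in the same interval.

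For $m=1$, every symbol $g$ used in $W$ and $\tilde B$ satisfies $\check g=\bar g$, and $\Pi$ is real. Thus $P_{\mathbf n}$ is real. The costs are those of Lemma 9. ∎

Preconditioned MINRES minimizes the residual in the $P_{\mathbf n}^{-1}$-norm. The polynomial $(1-\lambda^2)^j$ is at most $(3\varepsilon)^j$ in modulus on the two intervals above. Lemma 2, (7) and (12) give $\kappa_2(P_{\mathbf n})\lesssim N^2$. Hence the residuals satisfy
$$\|\mathbf r_{2j}\|_{P_{\mathbf n}^{-1}}\le(3\varepsilon)^j\|\mathbf r_0\|_{P_{\mathbf n}^{-1}},\qquad\|\mathbf r_2\|\lesssim N\varepsilon\|\mathbf r_0\|.\tag{13}$$

### 4.4 Piecewise regular symbols

Fix a finite set $\Gamma_0=-\Gamma_0\subset\mathbb T$ containing $0$ and $\pi$, and put $\rho(t)=\operatorname{dist}(t,\Gamma_0)$. We consider two conditions, each imposed at every $\theta\in(\mathbb T\setminus\Gamma_0)^k$.

**(C)** If $0<t\le1/2$ and $|\theta_i'-\theta_i|\le t\rho(\theta_i)$ for all $i$, then $\|u(\theta')-u(\theta)\|\le\omega(t)$. Here $\omega(t)\to0$ as $t\to0$.

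**(A)** For fixed $0<\sigma\le1/2$ and $L$, there is a function holomorphic near the polydisc $|z_i-\theta_i|\le\sigma\rho(\theta_i)$ that has norm at most $L$ on it and agrees with $u$ at its real points.

Every continuous $u$ satisfies (C). Condition (A) is what we mean by *piecewise analytic*. Both conditions allow jumps along the hyperplanes $\theta_i\in\Gamma_0$ and direction-dependent limits at the origin.

**Corollary 2.** *There is $\gamma=\gamma(k,m)>0$ with the following property. Fix $\mu\ge1$, let $n_{\max}\le n_{\min}^\mu$, and assume Hypothesis 1 with $K\le n_{\min}^\gamma$. Let $n_{\min}$ exceed a threshold depending only on $k,m,\mu,\Gamma_0$ and, in case (A), on $\sigma,L$.*

1. *Under (C), the enclosure in Theorem 3 holds with $\varepsilon=K^{c_0}\big(\omega(n_{\min}^{-\gamma})+e^{-n_{\min}^\gamma}\big)$, provided this number is at most $1/2$. For fixed $K$ and $\omega$, the cluster is therefore strong, and each neighbourhood of $\pm1$ eventually contains the whole spectrum.*
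2. *Under (A), it holds with $\varepsilon=e^{-2n_{\min}^\gamma}$, and two MINRES iterations give $\|\mathbf r_2\|\le e^{-n_{\min}^\gamma}\|\mathbf r_0\|$.*

*In both cases the preconditioner is built from point values of $u$ and is applied in $\mathcal O(N\log N)$ operations. Its setup costs $\mathcal O(N)$ for $k\ge2$ and $\mathcal O(N^{3/2})$ for $k=1$.*

*Proof.* In this proof, constants may depend on the same parameters as the threshold. Given $t\le1/2$ and $\delta$, put $\eta'=\delta N^{-3}/(2\#\Gamma_0)$. Add to $\Gamma_0$ the midpoints of its arcs and the points where $\rho=\eta'(1+t)^j$, $j\ge0$. This gives $\mathcal O(t^{-1}\log(N/\delta))$ breakpoints. The complement of $G=\{\rho>\eta'\}$ has measure at most $\delta N^{-3}$.

Choose a point $\theta^0$ in each cell of $G^k$. On that cell, $|\theta_i-\theta_i^0|\le t\rho(\theta_i^0)$. We set $v=I_m$ outside $G^k$.

Under (C), take $t=n_{\min}^{-\gamma}$, $\delta=\omega(t)+e^{-n_{\min}^\gamma}$, and $v=u(\theta^0)$ on each cell. Then $u$ is $(d,\delta)$-approximable with $d=\mathcal O(n_{\min}^{2\gamma})$.

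Under (A), take $t=\sigma/10$ and $\delta=e^{-3n_{\min}^\gamma}$. Apply Lemma 4 in the variables
$$\zeta_i=e^{\iota(z_i-\theta_i^0)}-1,\qquad R_i=\sigma\rho(\theta_i^0)/2.$$
This is allowed because $|\log(1+\zeta)|\le2|\zeta|$ for $|\zeta|\le1/2$. The cell lies in $|\zeta_i|\le R_i/5$, and the nodes can be chosen with $z_i$ real. A degree $p=\mathcal O(n_{\min}^\gamma)$ gives error at most $\delta$. The interpolant is a trigonometric polynomial, and the logarithm of its bound on $\mathbb T^k$ is $\mathcal O(p\log(N/\delta))$. Again $d=\mathcal O(n_{\min}^{2\gamma})$.

In both cases $\Lambda=\mathcal O(n_{\min}^{2\gamma})$, and forming $v$ takes at most $\Lambda^c$ operations with $c=c(k,m)$. Choose $\gamma=1/(5\max(c,c_0))$. For large $n_{\min}$, all these powers of $\Lambda$ are at most $n_{\min}^{1/2}$. Moreover, $n_{\max}\le N/n_{\min}$ when $k\ge2$. The costs now follow from Theorem 3. The bounds in item 2 follow from Theorem 3 and (13), since $K$ and $N$ grow at most polynomially in $n_{\min}$. ∎

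**Remark 2.** The same preconditioner applies to the symmetric problems in [5, Section 5] when $f/q$ satisfies (C) or (A). If $m=1$ and $f\ge0$, then $\check h=h$ and $|H|=B=W^*T(f)W$. By (12), all eigenvalues of $P_{\mathbf n}^{-1}T(f)$ lie in $[1-\varepsilon,1+\varepsilon]$. Under this extra regularity, the spectral condition number tends to $1$, whereas [5] bounds it by a constant.

## 5 Application to Riemann–Liouville fractional diffusion equations

Consider, on a box in $\mathbb R^k$ with zero boundary values,
$$\frac{\partial y}{\partial t}=\sum_{i=1}^k\Big(d_{i,+}\frac{\partial_+^{\alpha_i}}{\partial x_i^{\alpha_i}}+d_{i,-}\frac{\partial_-^{\alpha_i}}{\partial x_i^{\alpha_i}}\Big)y+\text{source},$$
with $1<\alpha_i<2$ and constant $d_{i,\pm}\ge0$. The implicit Euler method and the shifted Grünwald formula [12] lead at each time step to $T(f)$, where
$$f(\theta)=\nu+\sum_{i=1}^k\big(a_{i,+}g_{\alpha_i}(\theta_i)+a_{i,-}g_{\alpha_i}(-\theta_i)\big),\qquad g_\alpha(\theta)=-e^{-\iota\theta}(1-e^{\iota\theta})^\alpha;\tag{14}$$
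see [5, 9]. Here $\nu=1/\Delta t$ and $a_{i,\pm}=d_{i,\pm}/\Delta x_i^{\alpha_i}$. The steady case $\nu=0$ is also allowed. Put $l_i=a_{i,+}+a_{i,-}$, and scale the system so that $\nu+\sum l_i=1$. Let $q$ be given by (2), and let $u=f/q$, with $u=1$ where $q=0$.

**Lemma 10.** *Hypothesis 1 and (4) hold with $K=2/(\min_i\alpha_i-1)$. Condition (A) holds with $\Gamma_0=\{0,\pi\}$, $\sigma=1/20$ and $L=4$.*

*Proof.* We have $\check g_\alpha=\overline{g_\alpha}$ and, for $0\le\theta\le\pi$,
$$g_\alpha(\theta)=\big(2\sin\tfrac\theta2\big)^\alpha e^{\iota(1-\alpha/2)(\pi-\theta)}.\tag{15}$$
The cosine of the phase is at least $\sin((\alpha-1)\pi/2)\ge\alpha-1$. Hence $|u|\le1$ and $\operatorname{Re}u\ge\min_i\alpha_i-1$. This proves the first claim.

Let $0<\theta<\pi$ and $|z-\theta|\le\rho(\theta)/20$. Then
$$\big|\sin\tfrac z2-\sin\tfrac\theta2\big|\le\tfrac{\theta}{20}\le\tfrac\pi{20}\sin\tfrac\theta2.$$
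Thus $(2\sin\frac z2)^\alpha$ is holomorphic on this disc and differs from its value at $\theta$ by at most half that value. The factors $e^{\pm\iota(1-\alpha/2)(\pi-z)}$ have modulus at most $e^{\pi/80}<4/3$. Negative $\theta$ is treated by reflection. On the polydisc in (A), we therefore have $|q(z)|\ge q(\theta)/2$ and $|f(z)|\le2q(\theta)$. ∎

**Theorem 4.** *Let $k\ge2$ and $\mu\ge1$. There are $\gamma=\gamma(k)>0$ and $n_0=n_0(k,\mu)$ with the following property. Suppose that*
$$n_{\min}\ge n_0,\qquad n_{\max}\le n_{\min}^\mu,\qquad 1+2n_{\min}^{-\gamma}\le\alpha_i<2.$$
*Let $\nu,a_{i,\pm}\ge0$ in (14) be arbitrary and not all zero. Then the preconditioner of Corollary 2 is real symmetric positive definite, and every eigenvalue of $P_{\mathbf n}^{-1}YT(f)$ is within $e^{-2n_{\min}^\gamma}$ of $\pm1$. For every right-hand side, two MINRES iterations reduce the Euclidean residual to at most $e^{-n_{\min}^\gamma}$ times its initial value. The total cost, including setup, is $\mathcal O(N\log N)$, uniformly in these parameters.*

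*Proof.* Lemma 10 gives Hypothesis 1 with $K\le n_{\min}^\gamma$, and it gives (A) with absolute constants. Apply Corollary 2. The entries of $T(f)$ are generated by the Grünwald recurrence in $\mathcal O(n_{\max})$ operations, and each product with $T(f)$ costs $\mathcal O(N\log N)$. ∎

**Remark 3.** No $\tau$ matrix achieves this in general. Let $k=2$, keep the coefficients in (14) fixed, and write $f=\nu+w_1(\theta_1)+w_2(\theta_2)$. Then
$$|f(\theta_1,\theta_2)|^2-|f(-\theta_1,\theta_2)|^2=4\operatorname{Im}w_1(\theta_1)\operatorname{Im}w_2(\theta_2).$$
By (15), this is nonzero a.e. if $a_{i,+}\ne a_{i,-}$ for both $i$. Theorem 2 then excludes even a weak cluster at $\pm1$ for every positive definite two-level $\tau$ preconditioner. In particular, the two-level clustering assertion in [5, Section 4.1] does not hold in this case. The preconditioner used there has symbol $\nu+|w_1|+|w_2|$, which differs from $|f|$. This does not affect [5, Theorem 5].

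**Remark 4.** The second-order scheme considered in [9] multiplies $g_\alpha$ by $1-\beta+\beta e^{\iota\theta}$, where $\beta=1-\alpha/2$. On $[0,\pi]$ this factor has modulus in $[\alpha-1,1]$. Its argument lies in $[0,\beta\theta]$, because $\beta\sin((1-\beta)\theta)\le(1-\beta)\sin(\beta\theta)$. The total phase thus stays in $[0,\beta\pi]$. The proof of Lemma 10 now gives $K=2/(\min_i\alpha_i-1)^2$ and $L=5$. Theorem 4 therefore holds for this scheme when $(\alpha_i-1)^2\ge2n_{\min}^{-\gamma}$.

## 6 Conclusions

We characterized the positive definite GLT preconditioners with a.e. invertible symbol that cluster a symmetrized multilevel block Toeplitz sequence at $\pm1$. Under stability and piecewise regularity assumptions, we then replaced the weak cluster by an enclosure of the entire spectrum, without changing the order of the application cost. For Riemann–Liouville problems in at least two dimensions, on large and polynomially comparable grids, this gives an $\mathcal O(N\log N)$ solver down to a tolerance that decreases faster than any power of $N$.

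These results are asymptotic and assume exact arithmetic. The exponent $\gamma$ provided by the proof is small, the threshold size is large, and no numerical experiments are reported. Natural next steps are to reduce the Kronecker ranks in (11), to study rounding errors, and to cover the remaining range $1<\alpha_i<1+2n_{\min}^{-\gamma}$.
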